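# ON THE TYPICAL CONVERGENCE OF REDUCED AND SQP QUASI-NEWTON METHODS WITHOUT AN UPDATE CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract:** For problems with $n$ variables and $m$ equality constraints, we study Gilbert's reduced BFGS method with one linearization per iteration and with its update criterion deleted. For any $n-m$, any given positive definite initial matrix and almost every objective of class $C^3$, in the sense of prevalence, we prove one-step q-superlinear convergence from a set of starting points of density one at each regular solution, after one initial restoration step. For almost every such objective, a globalized run from given data has the same rate if it converges to a regular solution with eventually unit steps and with bounded matrices and bounded reduced inverses. Both results extend to Powell's damped SQP method with a second order correction, even if the Hessian of the Lagrangian is indefinite. More generally, $p$ extra evaluations of the constraints per iteration cover the classes $C^\nu$ with $2<\nu<p+3$.

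For *every* $C^3$ problem, we prove the density result when $n-m=2$, and when $n-m=3$, $p\ge1$ and the initial error in the reduced matrix is definite. In these two cases the initial reduced matrix must not be a multiple of the reduced Hessian, and must be less than five times the reduced Hessian if damping is used.

**Key words:** Constrained Optimization, Reduced Quasi-Newton Method, Successive Quadratic Programming, BFGS Formula, Update Criterion, Superlinear Convergence, Prevalence.

**Subject classification AMS:** 65K05, 90C53, 90C55.

## 1. Introduction

We consider the problem

$$\min\ \{f(x) : x\in\omega,\ c(x)=0\},\tag{1.1}$$

where $\omega\subset\mathbb R^n$ is bounded, open and convex, and $c$ takes its values in $\mathbb R^m$. The number of *degrees of freedom* is $d:=n-m\ge1$. We write $C_b^\nu$ for the functions with bounded derivatives up to order $\nu$, in Hölder's sense if $\nu$ is not an integer. Throughout, we make

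**assumption A:**
- $f\in C_b^\nu(\omega)$ with $\nu>2$, and $c\in C_b^3(\omega)$;
- the Jacobian $A(x)$ of $c$ has a right inverse $A(x)^-$ and a null space basis $Z(x)$, both in $C_b^2(\omega)$;
- $Z(x)$ has a bounded left inverse.

The *reduced gradient* is $g:=Z^T\nabla f$. Let $c(x_*)=0$ and $g(x_*)=0$. Let $\lambda_*$ be the multiplier and $L_*$ the Hessian at $(x_*,\lambda_*)$ of the Lagrangian $l:=f+\lambda^Tc$. We call $x_*$ a *regular solution* if $G_*:=Z(x_*)^TL_*Z(x_*)$ is positive definite. Since $g'(x_*)=Z(x_*)^TL_*$, the Jacobian of $(c,g)$ is then nonsingular at $x_*$. Hence the residual

$$R(y):=\|g(y)\|+\|c(y)\|$$

is equivalent to $\|y-x_*\|$ near $x_*$.

Reduced quasi-Newton methods approximate $G_*$ from differences of reduced gradients. Such a difference reflects $G_*$ only if the displacement is nearly tangent to the constraints. When a step makes $g$ exceptionally small, the next displacement is mostly a restoration, and the update may ruin the matrix.

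Gilbert (1987) therefore ends with an alternative. One may linearize the constraints twice per iteration, as Coleman and Conn (1984) do. Or one may linearize once and skip the updates that fail a criterion, as in Nocedal and Overton (1985) and Gilbert (1988). Later analyses use these or related devices: see Byrd and Nocedal (1991), Gilbert (1991), Biegler, Nocedal and Schmid (1995) and Xie and Byrd (1999).

Normal displacements also complicate the theory of the SQP method. If $L_*$ is indefinite, Powell (1978) obtains r-superlinear convergence for his damped BFGS formula, assuming convergence with unit steps. It is known that tangential convergence of the iterates would help to obtain a one-step q-superlinear rate (Boggs, Tolle and Wang (1982), Boggs and Tolle (1995)). However, the examples of Byrd (1985) and Yuan (1985) show that an exact reduced Hessian alone does not give this rate.

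We show that, typically, the unmodified methods converge tangentially by themselves, so that neither branch of the alternative is needed. The proofs rest on *lower* bounds for the error: the reduced gradient does not decrease fast enough to be overtaken by the constraint violation. Recent work constructs particular BFGS runs, with exact line searches, that are slower than expected (Liu, Li and Wen (2026), Xu and Hu (2026)). What we need is a limit on the speed of most runs.

*Section 2* defines the methods. They use $p\ge0$ extra evaluations of $c$ per iteration, with $p=1$ for Gilbert's method. *Section 3* reduces their convergence to the summability of one sequence.

*Section 4* proves this summability for every $d$ and almost every $f\in C_b^\nu$, when $2<\nu<p+3$. For Gilbert's method this includes the class $C_b^3$ in which it was introduced. The local result concerns a set of starting points of density one. The global result assumes convergence, bounded matrices and eventually unit steps. No step or update is randomized.

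Smoother functions form a negligible subset of $C_b^\nu$, so Section 4 says nothing about a given smooth problem. *Sections 5 and 6* therefore treat every $C^3$ problem with $d=2$ or $d=3$, the sizes in the identification problems that motivated Gilbert. These results are local and restrict the initial matrix. For $d=3$ they require $p\ge1$ and a definite initial error.

Norms are Euclidean. We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Cb$, with $C$ independent of the iteration and of the distance from the starting point to $x_*$. We write $a\sim b$ if $a\lesssim b$ and $b\lesssim a$. The subscript $k$ on $g$, $c$, $A$, $A^-$ or $Z$ means evaluation at $y_k$.

## 2. The methods

Every method linearizes the constraints only at the points $y_k$. We put

$$\Phi_k(x):=x-A_k^-c(x),\qquad \sigma_k:=-G_k^{-1}g_k,\qquad e_k:=y_{k+1}-y_k .$$

The *reduced method* keeps a positive definite matrix $G_k$ of order $d$ and sets

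$$y_{k+1}=y_k+Z_k\sigma_k-A_k^-c_k\quad(p=0),\qquad y_{k+1}=\Phi_k^{\,p}(y_k+Z_k\sigma_k)\quad(p\ge1),$$

where $\Phi_k^{\,p}$ is the $p$-th iterate of $\Phi_k$. It updates $G_k$ with the pair $(\sigma_k,\ g_{k+1}-g_k)$. For $p=0$ the step is that of Gabay (1982). For $p=1$ this is the local method of Gilbert (1987), with his formulas (6.20), (6.25) and (6.26), but without his criterion (6.27).

The *SQP method* keeps a positive definite matrix $B_k$ of order $n$ and solves

$$B_ks_k+\nabla f(y_k)+A_k^T\lambda_{k+1}=0,\qquad A_ks_k+c_k=0 .$$

It sets $y_{k+1}=\Phi_k^{\,p}(y_k+s_k)$ and updates $B_k$ with the pair $(e_k,w_k)$, where

$$w_k:=\nabla_xl(y_{k+1},\lambda_{k+1})-\nabla_xl(y_k,\lambda_{k+1}).$$

For $p=1$ the step includes a second order correction, as in Mayne and Polak (1982). For this method, $G_k$ denotes $Z_k^TB_kZ_k$.

A matrix $B$ is updated with a pair $(\sigma,\gamma)$ by the BFGS formula

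$$B-\frac{B\sigma\sigma^TB}{\sigma^TB\sigma}+\frac{\gamma\gamma^T}{\gamma^T\sigma},$$

under one of two rules. The *plain rule* applies the formula whenever $\gamma^T\sigma>0$. The *damped rule* of Powell (1978) applies it whenever $\sigma\ne0$, but if $\gamma^T\sigma<0.2\,\sigma^TB\sigma$ it first replaces $\gamma$ by

$$\theta\gamma+(1-\theta)B\sigma,\qquad \theta:=\frac{0.8\,\sigma^TB\sigma}{\sigma^TB\sigma-\gamma^T\sigma}.$$

We denote the result of the chosen rule by $\mathcal U(B,\sigma,\gamma)$.

Fix a method, an initial matrix and a regular solution $x_*$. We call a point $x$ *good* if the method started from

$$y_0(x):=x-A(x)^-c(x)$$

is well defined and $y_k\to x_*$, with $\|y_{k+1}-x_*\|=o(\|y_k-x_*\|)$. For later use, note that

$$c(y_0(x))=O(\|x-x_*\|^2),\qquad g(y_0(x))=D(x-x_*)+o(\|x-x_*\|),\tag{2.1}$$

where $D:=Z(x_*)^TL_*\,(I-A(x_*)^-A(x_*))$. This matrix is surjective, because $DZ(x_*)=G_*$.

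## 3. A sufficient condition for q-superlinear convergence

Replacing $Z$ by $ZG_*^{-1/2}$, and transforming $G_0$ accordingly, does not change the iterates. In the deterministic estimates we therefore take $G_*=I$. Put $\kappa:=\min(1,\nu-2)$ and

$$E_k:=G_k^{-1}-I,\qquad u_k:=\frac{\sigma_k}{\|\sigma_k\|},\qquad P_k:=I-u_ku_k^T,\qquad \rho_k:=\frac{\|g_{k+1}\|}{\|g_k\|}.$$

**Lemma 3.1.** *Let $G_k$ lie in a fixed compact set of positive definite matrices. Let $b\ge1$, with $b\ge\|B_k\|$ for the SQP method. Suppose that $y_k$ is close enough to $x_*$ and that $\delta:=b^2(\|g_k\|^\kappa+\|c_k\|/\|g_k\|)$ is small enough. Then $\|e_k\|\lesssim\|g_k\|$ and*

$$g_{k+1}=-E_kg_k+O(\delta\|g_k\|),\qquad G_{k+1}=\mathcal U(G_k,u_k,u_k)+O(\delta),\tag{3.1}$$

$$\|c_{k+1}\|\lesssim\|g_k\|^2,\qquad\text{and}\qquad \|c_{k+1}\|\lesssim\|g_k\|^p\,(\|c_k\|+\|g_k\|^2)\ \text{ if }p\ge1.\tag{3.2}$$

*For the SQP method, $\|B_{k+1}\|\le\|B_k\|+O(1)$. No constant depends on $b$.*

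**Proof.** We have $\|\sigma_k\|\sim\|g_k\|\sim\|y_k-x_*\|$. The SQP step is

$$s_k=Z_k\sigma_k+Z_kG_k^{-1}Z_k^TB_kA_k^-c_k-A_k^-c_k=Z_k\sigma_k+O(b\|c_k\|).$$

After an SQP step or a Gabay step, $c$ is $O(\|g_k\|^2)$. After a tangent step, it is $c_k+O(\|g_k\|^2)$. By Taylor's theorem, each application of $\Phi_k$ multiplies $\|c\|$ by $O(\|g_k\|)$. This proves (3.2) and shows that

$$e_k=Z_k\sigma_k+O(b\|c_k\|+\|g_k\|^2)=Z_k\sigma_k+O(\delta\|g_k\|/b).$$

Since $g'$ is $\kappa$-Hölder and $g'(x_*)Z(x_*)=I$, we obtain $g_{k+1}-g_k=\sigma_k+O(\delta\|g_k\|)$. This is the first part of (3.1).

The map $\mathcal U$ is invariant under scaling of the pair, and it is Lipschitz near the pairs $(u,u)$ with $\|u\|=1$. The second part of (3.1) follows for the reduced method.

For the SQP method,

$$\lambda_{k+1}=-(A_k^-)^T(\nabla f(y_k)+B_ks_k)=\lambda_*+O(b\|g_k\|),$$

so $w_k=L_*e_k+O(\delta\|g_k\|)$. Consequently

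$$Z_k^TB_ke_k=G_k\sigma_k+O(\delta\|\sigma_k\|),\qquad Z_k^Tw_k=\sigma_k+O(\delta\|\sigma_k\|),$$

$$e_k^TB_ke_k=\sigma_k^TG_k\sigma_k+O(\delta\|\sigma_k\|^2),\qquad e_k^Tw_k=\|\sigma_k\|^2+O(\delta\|\sigma_k\|^2).$$

Together with $G_k$, these four quantities determine $\theta$ and $Z_k^TB_{k+1}Z_k$ in a Lipschitz way. Hence $Z_k^TB_{k+1}Z_k=\mathcal U(G_k,u_k,u_k)+O(\delta)$.

The map $\gamma\mapsto\gamma\gamma^T/\gamma^Te_k$ is convex for the matrix order on $\{\gamma^Te_k>0\}$. Under either rule this gives $B_{k+1}\le B_k+w_kw_k^T/w_k^Te_k$, and so the bound on $\|B_{k+1}\|$. Replacing $Z_k$ by $Z_{k+1}$ costs $O(b\|g_k\|)=O(\delta)$. □

Let $K\ge1$ and $r>0$. We call the initial data *$(K,r)$-admissible* if

$$K^{-1}I\le G_0\le KI,\qquad \|y_0-x_*\|\le Kr,\qquad \|c_0\|\le Kr^2,$$

and if $\|B_0\|\le K$ for the SQP method. We then put $\|g_{-1}\|:=r$ and

$$\delta_k:=(k+1)^2\left(\|g_k\|^\kappa+\|c_k\|/\|g_k\|\right),$$

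with $\delta_k=\infty$ if $g_k=0$.

The next proof uses the potential of Byrd and Nocedal (1989). The bound (3.3) is of the type obtained by Rodomanov and Nesterov (2022).

**Proposition 3.2.** *For every $K$ there are positive constants $\bar\delta$, $\bar r$ and $C$ with the following property. Let the data be $(K,r)$-admissible with $r\le\bar r$, and suppose that $\delta_0+\dots+\delta_k\le\bar\delta$. Then iterations $0,\dots,k$ are well defined, and $\|G_j\|,\|G_j^{-1}\|\le C$ for $j\le k+1$. The estimates (3.1) and (3.2) hold at each iteration $j\le k$, with $\delta_j$ in place of $\delta$. Moreover*

$$\|g_{i+t}\|\le(C/t)^{t/2}\,\|g_i\|\qquad(-1\le i<i+t\le k+1),\tag{3.3}$$

$$\|c_{j+1}\|\le C\,\|g_j\|\,\|g_{j-1}\|^{p+1}\qquad(0\le j\le k).\tag{3.4}$$

*If the rule is plain, or if $G_0\le(5-1/K)I$, then also*

$$E_{j+1}=P_jE_jP_j+O(\delta_j)\qquad(0\le j\le k).\tag{3.5}$$

*If $\sum_{j\ge0}\delta_j\le\bar\delta$, then $(y_k)$ converges q-superlinearly to $x_*$.*

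**Proof.** Let $\psi(G):=\operatorname{tr}G-\log\det G$. For a unit vector $u$, put $a:=u^TGu$ and $G^+:=\mathcal U(G,u,u)$. Without damping,

$$\psi(G^+)-\psi(G)=-\frac{\|Gu\|^2-a^2}{a}-(a-1-\log a).$$

Damping occurs only if $a>5$. It then divides the determinant by $5$. By the convexity used above, it changes the trace by at most

$$\theta\,(1-\|Gu\|^2/a)\le\theta\,(1-a)=-0.8\,a<-4 .$$

Now $\|(G-I)u\|^2=\|Gu\|^2-a^2+(a-1)^2$. So in both cases, on the compact set $\{\psi\le\psi(G_0)+1\}$,

$$\psi(G^+)\le\psi(G)-c_1\|(G-I)u\|^2\quad\text{for some }c_1>0 .$$

We apply Lemma 3.1 inductively, with $b=O(j+1)$ at iteration $j$. It gives

$$\psi(G_{j+1})\le\psi(G_j)-c_1\|(G_j-I)u_j\|^2+O(\delta_j).$$

For small $\bar\delta$, the matrices therefore stay in that compact set. The iterates stay near $x_*$, since $\|y_{j+1}-x_*\|\lesssim\|g_j\|\le\bar\delta^{1/\kappa}$.

By (3.1), $\rho_j\lesssim\|(G_j-I)u_j\|+\delta_j$, and $\rho_{-1}\lesssim1$. Hence $\sum_j\rho_j^2\lesssim1$, and the inequality of arithmetic and geometric means gives (3.3). The estimate (3.4) follows from (3.2), because $\|c_j\|\lesssim\|g_{j-1}\|^2$ and $\|g_j\|\lesssim\|g_{j-1}\|$.

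Without damping, $(G^+)^{-1}=PG^{-1}P+uu^T$ with $P=I-uu^T$. This gives (3.5). It also shows that the least eigenvalue of $G_j^{-1}$ is at least $\min(1,\|G_0\|^{-1})-O(\bar\delta)$. So no damping occurs in $\mathcal U(G_j,u_j,u_j)$ if $G_0\le(5-1/K)I$ and $\bar\delta$ is small.

Finally, if the hypothesis holds for all $k$, then $\rho_k\to0$. With (3.2), this gives $R(y_{k+1})=o(R(y_k))$. □

We shall often use that (3.3) implies $\|g_j\|\lesssim2^{i-j}\|g_i\|$ for $i\le j$.

## 4. Almost every objective function

A property holds for *almost every* element of a Banach space if its exceptions lie in a Borel set whose translates are all null for one compactly supported probability measure. This is the notion of prevalence of Hunt, Sauer and Yorke (1992).

Suppose that $2<\nu<p+3$. Choose $\nu'$ with $\nu<\nu'<p+3$, and put $\beta:=(p+3-\nu')/2>0$. Let $T$ be so large that the unit neighborhood of $\omega$ lies in a cube of side $T$. With independent standard Gaussian variables $\xi_j$ and $\xi_j'$, define

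$$h(x):=\sum_{j\in\mathbb Z^n}(1+\|j\|^2)^{-(2\nu'+n)/4}\left(\xi_j\cos\frac{2\pi j^Tx}{T}+\xi_j'\sin\frac{2\pi j^Tx}{T}\right).$$

We use three standard facts. See Bogachev (1998) and, for the last one, Traub, Wasilkowski and Woźniakowski (1988, Chapter 6).

- Almost surely, $h\in C^{\nu''}$ for all $\nu''<\nu'$. Hence its law gives positive mass to a compact subset of $C_b^\nu(\omega)$.
- Its Cameron-Martin space $H$ is the periodic Sobolev space of order $\nu'+n/2$, up to equivalence of norms.
- Let continuous linear functionals of $h$ be observed one after another, each chosen as a Borel function of the earlier observations. Given these observations, the next functional $\Lambda(h)$ is Gaussian. Its standard deviation is at least $|\Lambda(\phi)|/\|\phi\|_H$, for every nonzero $\phi\in H$ annihilated by the earlier functionals.

By the first fact, a Borel set is negligible in the sense above as soon as $f+h$ almost surely avoids it, for every fixed $f$.

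Consider a deterministic algorithm with Borel rules, applied to the objective $f+h$. Suppose that it knows the objective only through values and gradients at points $z_0,z_1,\dots$ of $\omega$. Let $\mathcal F_i$ be the information obtained at $z_0,\dots,z_i$.

Let $\Delta_i'\le\Delta_i''$ be the distances from $z_i$ to the nearest and the second nearest point of the set $\{z_0,\dots,z_{i-1}\}$. We truncate both at $1$, and take them equal to $1$ if the points do not exist. Here $g$ is the reduced gradient of $f+h$.

**Lemma 4.1.** *There is a constant $C$, independent of $f$ and of the algorithm, such that for all $t>0$,*

$$\mathbb P\left(\|g(z_i)\|<t\,\Delta_i'\,(\Delta_i'')^{\nu'-2}\ \middle|\ \mathcal F_{i-1}\right)\le Ct^d .$$

**Proof.** Drop the subscript $i$. We may suppose that $\Delta'>0$. Let $z'$ be a nearest earlier point if $\Delta'<1$, and any point at distance $1$ from $z$ otherwise.

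Given a unit vector $v\in\mathbb R^d$, choose a symmetric orthogonal matrix $Q$ with

$$Q(z-z')=\Delta'\,Z(z)v/\|Z(z)v\| .$$

Let $\chi$ be a fixed smooth function, equal to $1$ near $0$ and supported in the open unit ball. Put

$$\phi(x):=\tfrac12\,(x-z')^TQ(x-z')\ \chi\big((x-z)/\Delta''\big).$$

Then $\phi$ and $\nabla\phi$ vanish at every earlier point, and $v^TZ(z)^T\nabla\phi(z)\gtrsim\Delta'$.

Since $\|z-z'\|\le\Delta''$, we have $\phi(x)=(\Delta'')^2\,\phi_0((x-z)/\Delta'')$, where $\phi_0$ ranges over a bounded family of smooth functions supported in the unit ball. The scaling of Sobolev norms gives $\|\phi\|_H\lesssim(\Delta'')^{2-\nu'}$.

Thus $g(z)$ is conditionally Gaussian, with standard deviation $\gtrsim\Delta'(\Delta'')^{\nu'-2}$ in every direction. The resulting bound on its density proves the lemma. □

For an index $i$ and $0<r\le1$, let $\mathcal B(i,r)$ be the event that, for some $j\ge1$,

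$$\|g(z_{i+j})\|<r^\beta j^{-2}\,\Delta'_{i+j}\,(\Delta''_{i+j})^{\nu'-2}.$$

If $i$ is a stopping index and $r$ is $\mathcal F_i$-measurable, Lemma 4.1 gives

$$\mathbb P\big(\mathcal B(i,r)\mid\mathcal F_i\big)\lesssim r^\beta .\tag{4.1}$$

The next lemma is deterministic.

**Lemma 4.2.** *Let $x_*$ be a regular solution and let $K\ge1$. Suppose that, from $y_0:=z_i$ on, the algorithm performs the iterations of Section 2 and evaluates the objective only at the points $y_k$. Suppose also that*

- *its data at $y_0$ are $(K,r)$-admissible, and $\|c_0\|\le Kr^{1/2}\|g_0\|$ with $g_0\ne0$;*
- *the points $z_0,\dots,z_{i-1}$ are at distance at least $r/K$ from $x_*$;*
- *$\mathcal B(i,r)$ does not occur.*

*If $r$ is small enough, then $(y_k)$ converges q-superlinearly to $x_*$.*

**Proof.** We have $\delta_0\lesssim r^\kappa+r^{1/2}$. Suppose that $\delta_0+\dots+\delta_k\le\bar\delta$. We claim that

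$$\|g_{k+1}\|\gtrsim r^\beta(k+1)^{-2}\,\|g_k\|\,\|g_{k-1}\|^{\nu'-2}.\tag{4.2}$$

Fix a small constant $c_2>0$. If $\rho_k\ge c_2$, the claim is clear. Otherwise (3.2) gives $\|y_{k+1}-x_*\|\lesssim(c_2+r)\|g_k\|$.

The point $y_k$ is at distance $\gtrsim\|g_k\|$ from $x_*$. By (3.3) and the hypothesis on $z_0,\dots,z_{i-1}$, every other point evaluated before $y_{k+1}$ is at distance $\gtrsim\|g_{k-1}\|\gtrsim\|g_k\|$ from $x_*$. For small $c_2$ and $r$, the distances associated with $y_{k+1}$ therefore satisfy

$$\Delta'\gtrsim\|g_k\|,\qquad\Delta''\gtrsim\|g_{k-1}\| .$$

Since $\mathcal B(i,r)$ does not occur, (4.2) follows.

We divide (3.4) by (4.2) and use $\|g_{k-1}\|\lesssim2^{-k}r$. This gives

$$\frac{\|c_{k+1}\|}{\|g_{k+1}\|}\lesssim r^{-\beta}(k+1)^2\|g_{k-1}\|^{2\beta}\lesssim r^\beta(k+1)^2\,4^{-\beta k}.$$

The same estimate holds at all earlier iterations. Hence

$$\delta_0+\dots+\delta_{k+1}\lesssim r^\beta+r^\kappa+r^{1/2},$$

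which is at most $\bar\delta$ for small $r$. We conclude by induction and Proposition 3.2. □

**Theorem 4.3.** *Let $c$, $A^-$ and $Z$ satisfy assumption A, with any $d\ge1$. Choose the reduced or the SQP method, either update rule, and $p\ge0$. Let $2<\nu<p+3$.*

(i) *Fix a positive definite initial matrix. For almost every $f\in C_b^\nu(\omega)$ and every regular solution $x_*$ of (1.1), the good points have Lebesgue density one at $x_*$.*

(ii) *Fix a deterministic algorithm with Borel rules that knows $f$ only through values and gradients, and fix its starting data. For almost every $f\in C_b^\nu(\omega)$, the following implication holds. Suppose that*
- *from some iteration on, the algorithm performs the iterations of the chosen method and evaluates $f$ only at the points $y_k$;*
- *$(y_k)$ converges to a regular solution;*
- *$(G_k)$ and $(G_k^{-1})$ are bounded, and so is $(B_k)$ for the SQP method.*

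*Then $(y_k)$ converges q-superlinearly in one step.*

**Proof.** We fix $f$ and consider the objective $f+h$. In each part, we exhibit a Borel property of the objective that holds almost surely and implies the assertion.

(i) Let $\omega'\subset\omega$ be compact, and let $r=2^{-j}$ with $j\ge1$. Let $\Omega_j$ be the set of $x\in\omega'$ such that

- $\|c(x)\|\le r$, $\ y_0(x)\in\omega$ and $\|g(y_0(x))\|<r$;
- $\mathcal B(0,r)$ occurs for the run from $y_0(x)$.

The point $y_0(x)$ does not depend on the objective. So Lemma 4.1, applied at $z_0$, and (4.1) give $\mathbb P(x\in\Omega_j)\lesssim r^{d+\beta}$.

Since $c$ is a submersion, $\{x\in\omega':\|c(x)\|\le r\}$ has volume $O(r^m)$. By Fubini's theorem, $\mathbb E\operatorname{vol}\Omega_j\lesssim r^{n+\beta}$. Therefore, almost surely,

$$\sum_j2^{nj}\operatorname{vol}\Omega_j<\infty,\tag{4.3}$$

for every set $\omega'$ in a countable exhaustion of $\omega$.

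Suppose that (4.3) holds, and let $x_*$ be a regular solution. Consider a ball of small radius $t$ centred at $x_*$. Choose $r=2^{-j}\sim t$ so that $\|c(x)\|\le r$ and $\|g(y_0(x))\|<r$ on this ball.

By (2.1) and the surjectivity of $D$, the points of the ball where $\|g(y_0(x))\|<r^{3/2}$ have volume $o(t^n)$. By (4.3), $\Omega_j$ also has volume $o(t^n)$. Every other point of the ball satisfies the hypotheses of Lemma 4.2, with $i=0$ and a fixed $K$, and is therefore good.

(ii) At a point visited for the first time, $g$ is conditionally a nondegenerate Gaussian vector. Hence, almost surely, $g(z_i)\ne0$ for all $i$.

Write $R_i:=R(z_i)$. Call $i$ a *record* if $R_i=\min_{i'\le i}R_{i'}$, and call $i\ge1$ *tangential* if

$$\|c(z_i)\|\le R_{i-1}^{1/2}\,\|g(z_i)\| .$$

Let $i_j$ be the first tangential index $i$ for which $i-1$ is a record and $R_{i-1}\le2^{-j}$. This is a stopping index, possibly infinite. By (4.1) and the Borel-Cantelli lemma, almost surely only finitely many of the events $\{i_j<\infty\}\cap\mathcal B(i_j,R_{i_j-1})$ occur.

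Suppose that these two almost sure properties hold, together with the hypotheses of (ii). For large $i$, the $z_i$ are consecutive iterates. Since the matrices are bounded, $\|z_i-z_{i-1}\|\lesssim R_{i-1}$, and so

$$R_i\lesssim R_{i-1},\qquad\|c(z_i)\|\lesssim R_{i-1}^2 .$$

If a large $i$ is not tangential, it follows that $R_i\lesssim R_{i-1}^{3/2}$. In particular, the convergence is q-superlinear if there are only finitely many tangential indices.

Suppose now that there are infinitely many. Records occur infinitely often, because $0<R_i\to0$. Between a late record and the next tangential index, all indices are records, by the estimate just proved. Hence every $i_j$ is finite. Also $i_j\to\infty$, because the $R_i$ are positive.

Take $i=i_j$ and $r=R_{i-1}$, with $j$ large. The function $R$ is Lipschitz and vanishes at $x_*$. The points $z_0,\dots,z_{i-1}$ are therefore at distance $\gtrsim r$ from $x_*$. All the hypotheses of Lemma 4.2 hold, with $K$ independent of $j$, and the lemma gives the result. □

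Part (ii), with $p=1$ and $\nu=3$, applies to Algorithm RQN of Gilbert (1987), including its arc search, when the criterion is deleted. The bound on the matrices is his hypothesis (6.28).

Gilbert's one-step result concerns the intermediate points $x_{k+1}=y_k+Z_k\sigma_k$. Here the linearization points themselves converge q-superlinearly. By his Theorem 5.1, the sequence $(x_k)$ then does so too.

## 5. Two degrees of freedom

In this section and the next, $f\in C_b^3(\omega)$ and a regular solution $x_*$ are fixed. Let $\bar G$ denote $G_0$ for the reduced method, and $Z(x_*)^TB_0Z(x_*)$ for the SQP method. We make

**assumption B:**
- $\bar G$ is not a multiple of $G_*$;
- $\bar G<5G_*$ if the damped rule is used.

We say that *almost all directions are good* if there is a finite union $\Sigma$ of proper subspaces of $\mathbb R^n$ with the following property. For every closed cone $\mathcal C$ with $\mathcal C\cap\Sigma=\{0\}$, all points $x\ne x_*$ of $x_*+\mathcal C$ that are close enough to $x_*$ are good. The good points then have density one at $x_*$.

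We shall exclude finitely many proper subspaces of $\mathbb R^d$ for $g_0$, and take for $\Sigma$ their preimage under $D$. Put $r:=\|g_0\|$. By (2.1), for $x\in x_*+\mathcal C$ the data are $(K,r)$-admissible with a fixed $K$, and $\delta_0\lesssim r$. Moreover, $g_0/r$ stays away from the excluded subspaces.

As before $G_*=I$, and we put $\bar E:=\bar G^{-1}-I=E_0+O(r)$. Let $\varphi_k\in[0,\pi/2]$ be the angle between the lines spanned by $u_k$ and $u_{k+1}$. Define $F_0:=E_0$, $\zeta_0:=\delta_0$ and, for $k\ge1$,

$$F_k:=P_{k-1}E_kP_{k-1},\qquad \zeta_k:=\delta_{k-1}+\delta_k .$$

As long as Proposition 3.2 applies, (3.5) gives

$$E_k=F_k+O(\zeta_k),\qquad E_{k+1}=F_{k+1}+O(\zeta_k),\qquad F_{k+1}=P_kF_kP_k+O(\zeta_k).\tag{5.1}$$

The transient behavior of unit step BFGS on quadratics in two variables was studied by Powell (1986). Here we need the asymptotic behavior, together with its stability under the perturbations in (5.1).

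**Theorem 5.1.** *Suppose that $d=2$, that $f\in C_b^3(\omega)$, and that assumptions A and B hold. Then almost all directions are good, for both methods and every $p\ge0$. For each of the runs so obtained, there is a number $\tau\in\,]0,1/2]$ such that*

$$\frac{\|y_{k+1}-x_*\|}{\|y_k-x_*\|}\sim\tau^k,\qquad \|G_k-G_*\|=O(\tau^k),$$

*with constants that may depend on the run.*

**Proof.** For $k\ge1$, let $v_k$ be a unit vector orthogonal to $u_{k-1}$. Then $F_k=\eta_kv_kv_k^T$, with $\eta_k:=v_k^TE_kv_k$. The numbers $1+\eta_k$ are bounded and bounded away from zero while Proposition 3.2 applies.

We exclude the vectors $w\in\mathbb R^2$ for which one of the following holds:

- $w$ is an eigenvector of $\bar E$;
- $w^T\bar E(I+\bar E)w=0$;
- $v^T\bar Ev=0$ for the vectors $v$ orthogonal to $(I+\bar E)w$.

By assumption B, each condition is the vanishing of a nonzero quadratic form in $w$. So at most six lines are excluded.

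By (3.1), $g_1=-\bar Eg_0+O(r^2)$. The first two exclusions keep $g_1$ away from being parallel or orthogonal to $u_0$. The third keeps $\eta_1$ away from zero. The matrix $I+F_1$ multiplies the components along $u_0$ and $v_1$ by $1$ and $1+\eta_1$. Hence $\rho_0$, $|\eta_1|$ and $\tan\varphi_0$ are all $\sim1$.

Let $k\ge1$, and suppose that Proposition 3.2 applies up to iteration $k$. Suppose also that $|\log\tan\varphi_{k-1}|\le T_0$ and that $\epsilon_k:=\zeta_k/|\eta_k|$ is small. Then $|v_k^Tg_k|\sim\|g_k\|$. By (3.1) and (5.1), $g_{k+1}$ is parallel to $v_k$, up to an angle $O(\epsilon_k)$.

The components of $v_k$ along $u_k$ and $v_{k+1}$ have moduli $\sin\varphi_{k-1}$ and $\cos\varphi_{k-1}$. Since $u_{k+1}$ is parallel to $(I+E_{k+1})g_{k+1}$, we obtain

$$\rho_k\sim|\eta_k|,\qquad \eta_{k+1}=\eta_k\cos^2\varphi_{k-1}\,(1+O(\epsilon_k)),\tag{5.2}$$

$$\tan\varphi_k\,\tan\varphi_{k-1}=(1+\eta_{k+1})(1+O(\epsilon_k)).\tag{5.3}$$

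The constants here depend on $T_0$.

For suitable $T_0$ and $c_3>0$, and for small $r$, we now prove by induction that

$$|\log\tan\varphi_{j-1}|\le T_0,\qquad \min(|\eta_j|,\rho_{j-1})\ge c_3^{\,j},\qquad \delta_0+\dots+\delta_{j-1}\le\bar\delta .\tag{5.4}$$

Suppose that (5.4) holds for $1\le j\le k$. By (3.2),

$$\delta_j\lesssim(j+1)^2\,\|g_{j-1}\|/\rho_{j-1}\qquad(1\le j\le k).$$

The decay in (3.3) is faster than any geometric decay. Therefore $\sum_{1\le j\le k}(\delta_j+\epsilon_j)\lesssim r$, and (5.2) and (5.3) hold for all indices up to $k$.

We have

$$\cos^2\varphi_{j-1}\cos^2\varphi_j\le(1+\tan\varphi_{j-1}\tan\varphi_j)^{-2}.$$

So (5.2) and (5.3) give $|\eta_{j+2}|\le c_4|\eta_j|$ for $1\le j\le k-1$. For small $r$, the constant $c_4<1$ is independent of $T_0$ and $c_3$. Hence $\sum_{j\le k+1}|\log(1+\eta_j)|\le C_0$, with $C_0$ also independent of them. By (5.3),

$$|\log\tan\varphi_k|\le|\log\tan\varphi_0|+C_0+O(r).$$

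We choose $T_0$ from this inequality, then $c_3$ from (5.2), and finally the bound on $r$. This proves (5.4) for $j=k+1$. Proposition 3.2 now gives q-superlinear convergence.

The sequences $(\eta_k)$ and $(\epsilon_k)$ decay at least geometrically. By (5.3), the even and odd subsequences of $(\tan\varphi_k)$ converge geometrically to numbers $t$ and $1/t$, with $0<t<\infty$. Then (5.2) gives

$$\rho_k\sim|\eta_k|\sim\tau^k,\qquad\tau:=t/(1+t^2).$$

The two estimates of the theorem follow from this, (5.1) and $\|c_k\|=o(\|g_k\|)$. □

## 6. Three degrees of freedom

We now take $d=3$ and suppose that $\bar E$ is definite, of either sign. We exclude the eigenspaces of $\bar E$, which are proper subspaces by assumption B.

The argument of Section 5 kept the angles $\varphi_k$ away from $0$ and $\pi/2$. Here we allow them to degenerate. We show instead that the eigenvalues of $F_k$ cannot decrease fast enough to reach the level of the perturbations.

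For $k\ge1$, let $\mu_k\le M_k$ be the moduli of the eigenvalues of $F_k$ on $u_{k-1}^\perp$. For $k\ge0$, put $a_k:=|u_k^TF_ku_k|$. We use the conventions $\mu_0=M_0=a_{-1}=1$ and $\varphi_{-1}=0$.

Given a small constant $c_5>0$, we call iteration $k\ge1$ *safe* if

$$\zeta_k\le c_5\min\left(a_{k-1},\ \mu_k\cos\varphi_{k-1},\ \mu_k\cos^2\varphi_{k-2}\right).\tag{6.1}$$

**Lemma 6.1.** *Let $c_5$, and then $r$, be small enough. Suppose that $\delta_0+\dots+\delta_k\le\bar\delta$ and that iterations $1,\dots,k$ are safe. Then $F_{k+1}$ is definite on $u_k^\perp$, with the sign of $\bar E$. Moreover $\rho_k>0$, and*

$$\min(\mu_k,a_{k-1})\lesssim\mu_{k+1}\lesssim\mu_k\lesssim M_{k+1}\lesssim M_k,\tag{6.2}$$

$$M_{k+1}\mu_{k+1}\sim M_k\mu_k\cos^2\varphi_{k-1},\tag{6.3}$$

$$\rho_k\lesssim M_k\cos\varphi_k,\qquad \rho_k^2\lesssim a_k\lesssim M_k\cos^2\varphi_k,\tag{6.4}$$

$$a_k\ge\mu_k\sin^2\varphi_{k-1},\qquad\rho_k\gtrsim\mu_k\sin\varphi_{k-1},\qquad\sin\varphi_k\gtrsim\cos\varphi_{k-1}.\tag{6.5}$$

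**Proof.** We first compute the direction $u_{k+1}$. Write $F$, $P$ and $u$ for $F_k$, $P_k$ and $u_k$. Put $\hat F:=F(I+F)^{-1}$ and $\hat a:=u^T\hat Fu$. By (3.1) and (5.1),

$$g_{k+1}=\|\sigma_k\|\,(\hat Fu+O(\zeta_k)).$$

From $F\hat F=F-\hat F$ we get $(I+PFP)\hat Fu=\hat a\,u+(1-\hat a)PFu$. Therefore

$$-\sigma_{k+1}/\|\sigma_k\|=\hat a\,u+(1-\hat a)\,PFu+O(\zeta_k).\tag{6.6}$$

Here $1-\hat a=u^T(I+F)^{-1}u\sim1$. If $F$ is semidefinite, then $|\hat a|\sim a_k$.

For $k=0$, the matrix $F$ is definite, $u_0$ stays away from its eigenvectors, and $\zeta_0\lesssim r$. Hence $a_0$, $\rho_0$, $\cos\varphi_0$, $\sin\varphi_0$, $\mu_1$ and $M_1$ are all $\sim1$, and the lemma holds.

Let $k\ge1$, and suppose that the lemma holds at $k-1$. The matrix $F$ is semidefinite and its kernel is spanned by $u_{k-1}$. So

$$a_k\ge\mu_k\sin^2\varphi_{k-1},\qquad \|Fu\|\ge\mu_k\sin\varphi_{k-1},\qquad \|Fu\|^2\le M_ka_k .$$

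Since $\sin\varphi_{k-1}\gtrsim\cos\varphi_{k-2}$, condition (6.1) gives $\zeta_k\lesssim c_5a_k$. By (6.6),

$$\rho_k\sim\|Fu\|,\qquad\cos\varphi_k\sim a_k/\|Fu\| .$$

This proves (6.4) and the first two parts of (6.5).

Because $u_{k-1}^TF=0$, we have $\|PFu\|\ge|u_{k-1}^TPFu|=a_k\cos\varphi_{k-1}$. Since $\|Fu\|^2=a_k^2+\|PFu\|^2$, it follows that

$$\sqrt2\,\|PFu\|\ \ge\ \|Fu\|\cos\varphi_{k-1}\ \ge\ \mu_k\sin\varphi_{k-1}\cos\varphi_{k-1}\ \gtrsim\ \mu_k\min(\cos\varphi_{k-1},\cos\varphi_{k-2}).$$

So $\zeta_k\lesssim c_5\|PFu\|$. Then (6.6) gives $\sin\varphi_k\sim\|PFu\|/\|Fu\|\gtrsim\cos\varphi_{k-1}$, which completes (6.5).

It remains to study $PFP$ on $u^\perp$. Its determinant there is

$$u^T(\operatorname{adj}F)\,u=M_k\mu_k\cos^2\varphi_{k-1}.$$

By interlacing, its eigenvalues have the sign of $\bar E$. One has modulus in $[\mu_k,M_k]$, and the other has modulus at most $\mu_k$. We claim that, for every unit vector $v\perp u$,

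$$|v^TFv|\gtrsim\min(\mu_k,a_{k-1}).\tag{6.7}$$

Put $\bar v:=P_{k-1}v$. If $\|\bar v\|\ge1/2$, then $|v^TFv|\ge\mu_k/4$.

Otherwise $|v^Tu_{k-1}|\ge1/2$. Multiply (6.6), written at iteration $k-1$, by $v^T$. The left hand side vanishes and $\zeta_{k-1}\lesssim c_5a_{k-1}$, so

$$|\bar v^TF_{k-1}u_{k-1}|\gtrsim a_{k-1}.$$

The Cauchy-Schwarz inequality for the semidefinite matrix $F_{k-1}$ gives $|\bar v^TF_{k-1}\bar v|\gtrsim a_{k-1}$. By (5.1), $v^TFv=\bar v^TF_{k-1}\bar v+O(\zeta_{k-1})$. This proves (6.7).

By (6.1) and (6.7), the term $O(\zeta_k)$ in $F_{k+1}=PFP+O(\zeta_k)$ changes each eigenvalue on $u^\perp$ by a factor between $1/2$ and $2$. This gives the definiteness, (6.2) and (6.3).

Every estimate taken from iteration $k-1$ was used only to make a perturbation small. So, once $c_5$ is small, the constants do not depend on $k$. □

**Theorem 6.2.** *Suppose that $d=3$, that $f\in C_b^3(\omega)$, that assumptions A and B hold, and that $\bar G-G_*$ is positive or negative definite. Then almost all directions are good, for both methods and every $p\ge1$.*

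**Proof.** We show by induction that, if $r$ is small, every iteration $k\ge1$ is safe and

$$\|c_k\|\le\|g_k\|^{1.8},\qquad\delta_0+\dots+\delta_k\le\bar\delta .\tag{6.8}$$

The inequalities (6.8) hold for $k=0$. Let $k\ge1$, and suppose that the assertions hold for all smaller indices. Put

$$U_j:=-\log\mu_j,\quad V_j:=-\log M_j,\quad W_j:=-\log a_j,\quad X_j:=-\log\cos^2\varphi_j,$$

$$N_j:=-\log\|g_j\|,\qquad \ell_j:=N_{j+1}-N_j,\qquad J_j:=U_j-U_{j-1}.$$

All of these are bounded below. We write $a\preceq b$ for $a\le b+O(1)$. For $0\le j\le k-1$, Lemma 6.1 gives

$$V_j\preceq V_{j+1}\preceq U_j\preceq U_{j+1}\preceq\max(U_j,W_{j-1}),\tag{6.9}$$

$$X_{j-1}=J_{j+1}+V_{j+1}-V_j+O(1),\tag{6.10}$$

$$V_j+\tfrac12X_j\preceq\ell_j,\qquad V_j+X_j\preceq W_j\preceq2\ell_j .\tag{6.11}$$

For $1\le j\le k-1$, it also gives

$$W_j\preceq U_j+X_{j-2},\qquad \ell_j\preceq U_j+\tfrac12X_{j-2},\qquad\text{and}\quad W_j\preceq U_j\ \text{ if }X_{j-1}\ge1 .\tag{6.12}$$

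The numbers $U_1$ and $U_2$ are bounded. From (6.9) and (6.12),

$$J_{j+2}\preceq X_{j-2}\qquad(1\le j\le k-2).\tag{6.13}$$

Let $\varepsilon>0$ be small, and let $C_\varepsilon$ denote constants that depend on it. By (3.3), $N_j\ge N_0+(j/2)\log(j/C)$. So any term $C_\varepsilon k$ is at most $\varepsilon N_{k-1}$ when $r$ is small.

*Step 1.* We show that

$$X_{j-2}\le V_j+\varepsilon U_j+C_\varepsilon\qquad(1\le j\le k).\tag{6.14}$$

Put $Y_j:=X_{j-2}-V_j$. By (6.10), $Y_j=J_j-V_{j-1}+O(1)\preceq J_j$. This settles the cases $j\le2$.

For $j\ge3$, (6.13) and (6.9) give $Y_j\le Y_{j-2}+C_1$ for a constant $C_1$. If $\varepsilon(U_j-U_{j-2})\ge C_1$, the bound (6.14) passes from $j-2$ to $j$ with the same constant. Otherwise $J_j\preceq C_1/\varepsilon$, and (6.14) follows from $Y_j\preceq J_j$.

*Step 2.* We show that

$$S:=\tfrac32U_k+U_{k-1}+\tfrac12V_k\le(1+5\varepsilon)N_{k-1}.\tag{6.15}$$

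This is clear for $k\le2$. Let $1\le j\le k-2$. If $J_{j+2}$ exceeds a suitable constant, then (6.9) and (6.11) give $U_j\preceq U_{j+2}\preceq W_j\preceq2\ell_j$. With (6.13) and (6.14), we obtain in all cases

$$J_{j+2}\le V_j+2\varepsilon\ell_j+C_\varepsilon .$$

This also holds for $j=0$, since $J_2$ is bounded.

Two consecutive increments cannot both be large. Indeed, if $J_{j+1}$ exceeds a suitable constant, then $X_{j-1}\ge1$ by (6.9) and (6.10). Hence $W_j\preceq U_j$, and so $J_{j+2}\preceq0$. It follows that

$$U_{j+2}-U_j\le V_j+2\varepsilon(\ell_{j-1}+\ell_j)+C_\varepsilon\qquad(1\le j\le k-2).$$

Summing these inequalities, we get

$$U_k+U_{k-1}\le\sum_{j=0}^{k-2}V_j+4\varepsilon N_{k-1}+C_\varepsilon k .$$

On the other hand, summing the first inequality of (6.11) and using (6.10) gives

$$\sum_{j=0}^{k-2}V_j+\tfrac12(U_k+V_k)\le N_{k-1}+O(k).$$

Adding the last two inequalities proves (6.15).

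*Step 3.* We combine (6.9), (6.11), (6.12) and (6.14). Up to errors $O(\varepsilon N_{k-1})$, we have

$$\begin{aligned}
U_k+X_{k-2}&\le U_k+V_k\le\tfrac23S,\\
W_{k-1}&\le U_{k-1}+V_{k-1}\le\tfrac23S,\\
U_k+\tfrac12X_{k-1}&\le U_k+\tfrac12(W_{k-1}-V_{k-1})\le U_k+\tfrac12U_{k-1}\le\tfrac23S,\\
\ell_{k-1}&\le U_{k-1}+\tfrac12V_{k-1}\le\tfrac12S .
\end{aligned}$$

For $k=1$, the left hand sides are simply bounded. By (6.15), we can fix $\varepsilon$ so that the first three left hand sides are at most $0.7N_{k-1}$ and the last is at most $0.55N_{k-1}$.

The last bound says that

$$\|g_k\|\ge\|g_{k-1}\|^{1.55}.$$

Since $p\ge1$, (3.2) and the induction hypothesis give $\|c_k\|\lesssim\|g_{k-1}\|^{2.8}$. As $1.55\times1.8<2.8$, we obtain $\|c_k\|\le\|g_k\|^{1.8}$ for small $r$.

Thus $\delta_j\le2(j+1)^2\|g_j\|^{0.8}$ for all $j\le k$. By (3.3), the sum of these numbers is $O(r^{0.8})$, which proves (6.8).

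The first three bounds say that the minimum in (6.1) is at least $\|g_{k-1}\|^{0.7}$. But

$$\zeta_k\lesssim(k+1)^2\|g_{k-1}\|^{0.8}\qquad\text{and}\qquad\|g_{k-1}\|\lesssim2^{-k}r .$$

So iteration $k$ is safe when $r$ is below a bound independent of $k$. This completes the induction, and Proposition 3.2 gives the result. □

For the plain rule, Theorem 6.2 covers the usual choice $G_0=tI$ whenever $t$ lies above or below the spectrum of $G_*$ and $G_*$ is not a multiple of $I$.

## 7. Conclusion

For almost every $C^3$ objective and any number of degrees of freedom, Gilbert's reduced method needs neither a second linearization nor an update criterion. It converges q-superlinearly in one step from a set of starting points of density one at each regular solution. A globalized run from given data does so too, provided it converges to such a solution with bounded matrices, bounded inverses and eventually unit steps. The same holds for Powell's SQP method with a second order correction, whatever the curvature of the Lagrangian outside the tangent space.

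Our results fall short of a complete answer in three respects.

- For $p=0$, Theorem 4.3 requires $\nu<3$, and so does not reach the class of Lipschitz Hessians.
- The hypotheses on the matrices and the steps in Theorem 4.3 (ii) are assumed, not derived from a line search.
- For a given smooth problem, we have treated only $d=2$, and $d=3$ with $p\ge1$ and a definite initial error.

We do not know whether the good points have density one for a generic analytic problem with $d\ge4$.
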